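# Partial Learning of Closed Sets and Majorising Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Stephan, Wu and Yamamoto proved that, for $A \leq_T K'$, an unrelativised learner can partially learn all $A$-r.e. sets iff it can do so reliably iff $A$ is low. A short proof of this theorem is given here. It rests on the observation that partial learnability of the $A$-r.e. sets forces every $A'$-recursive function to be majorised by a $K$-recursive one. The same method gives their characterisation of reliable partial learning for Noetherian matroids.

## 1 Introduction

Stephan and Ventsov [10] and Harizanov and Stephan [4] studied when the substructures of an algebraic structure can be learnt from positive data. Gao, Stephan, Wu and Yamamoto [2] took up this question for matroids which are enumerated relative to an oracle $A$ that the learner cannot consult. Their central result [2, Theorem 18] concerns the full matroid, in which every set is closed. It says that, for $A \leq_T K'$, both partial and reliable partial learnability of the $A$-r.e. sets are equivalent to the lowness of $A$.

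Their proof, which seems to be the only one in the literature, treats $A \leq_T K$ and $A \not\leq_T K$ separately. In each case it selects a real number together with a rational approximation having suitable degree-theoretic properties, codes left cuts by means of a second approximation and extracts from the learner a sequence of rationals descending to the real. The proof below needs neither the case distinction nor any facts on approximating reals. Its hard direction has two steps.

(a) If a learner partially learns all recursive sets and the region below the graph of a nondecreasing function $f$, then $f$ is majorised by a $K$-recursive function.

(b) Every $A'$-recursive function lies below some such $f$ whose region is $A$-r.e. The classical argument of Miller and Martin [6] then turns the bounds from (a) into $A' \leq_T K$.

Several ingredients are due to earlier work. Locking sequences go back to Blum and Blum [1], and their version for partial learning is in [2, Remark 11]. The idea of searching with $K$ for a string which defeats a locking sequence on a superset of the target comes from [2, Theorems 12, 18 and 19]. Closest to (a) is the third case of the proof of [2, Theorem 19], where a reliable learner is used to bound the gaps in the range of an $A$-recursive function. The new point is to work with regions below graphs, so that the bound reaches all $A'$-recursive functions and thereby the jump itself. All facts on learning which are used, and also the argument of Miller and Martin, are proved in full.

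The notation follows Soare [9] and [2]. So $K$ is the halting problem, $A'$ is the jump of $A$ and $A$ is low iff $A' \leq_T K$. The string $f(0) \ldots f(n-1)$ is written $f{\upharpoonright}n$, sets are identified with their characteristic functions and pairs are coded as numbers. A function $g$ majorises $f$ iff $f(n) \leq g(n)$ for all $n$. Hypotheses refer to a numbering $W^A_0, W^A_1, \ldots$ of the $A$-r.e. sets which, as in [2], is acceptable by way of recursive translations. Two textbook facts are used.

- *Limit Lemma.* A function is $X'$-recursive iff it is the pointwise limit of a uniformly $X$-recursive sequence of functions.
- *Padding.* For uniformly $A$-r.e. sets $V_0, V_1, \ldots$ there is a one-one recursive $p$ with $W^A_{p(e,n)} = V_e$ for all $e, n$.

**Definition 1 (after Metakides and Nerode [5]).** An *$A$-r.e. matroid* $(\mathbb{N}, \Phi)$ is given by a closure operator $\Phi$ of finite character which obeys the exchange law and for which the relation "$x \in \Phi(D)$", with $D$ finite, is $A$-r.e. The class of its $A$-r.e. closed sets is denoted by $C^A_\Phi$. The matroid is *full* if $\Phi$ is the identity and *Noetherian* if each closed set is the closure of a finite set.

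## 2 Partial Learning

As in Gold's model [3], a *text* for $L$ is an infinite sequence of numbers and pause symbols $\#$ in which exactly the numbers from $L$ occur. The set of finite strings over $L \cup \{\#\}$ is denoted by $L^*$, and $\mathrm{range}(\sigma)$ is the set of numbers in $\sigma$. A *learner* is a recursive function $M$ from $\mathbb{N}^*$ to $\mathbb{N}$; its outputs on a text are its values on the prefixes of that text.

**Definition 2 (Minicozzi [7], Osherson, Stob and Weinstein [8]; see [2, Definition 9]).** $M$ *partially learns* $L$ iff on each text for $L$ exactly one number $e$ is output infinitely often and $W^A_e = L$. It partially learns a class iff it partially learns each member. $M$ is *reliable* iff no number is output infinitely often on any text for a set which $M$ does not partially learn.

Call $(\sigma, e)$ a *locking pair* for $L$ iff $\sigma \in L^*$ and

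$$\forall \tau \in L^*\ \exists \eta \in L^*\ [M(\sigma\tau\eta) = e].$$

**Proposition 3 (compare [2, Remark 11]).** *Let $M$ be a learner and $L$ a set.*

1. *If $M$ partially learns $L$ then $L$ has a locking pair.*
2. *If $(\sigma, e)$ is a locking pair for $L$, and $M$ is reliable or partially learns $L$, then $W^A_e = L$.*

**Proof.** Fix a text $a_0\, a_1 \ldots$ for $L$. If $L$ has no locking pair, choose $\tau_0, \tau_1, \ldots \in L^*$ in turn such that $M(a_0\tau_0 \ldots a_e\tau_e\eta) \neq e$ for all $\eta \in L^*$. Then $a_0\tau_0a_1\tau_1 \ldots$ is a text for $L$ on which no number is output infinitely often. This proves the first statement.

For the second, choose $\eta_0, \eta_1, \ldots \in L^*$ in turn such that $M(\sigma a_0\eta_0 \ldots a_n\eta_n) = e$. Then $\sigma a_0\eta_0a_1\eta_1 \ldots$ is a text for $L$ on which $e$ is output infinitely often, so $W^A_e = L$. ∎

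The next result is step (a). The region below the graph of $f$ is the set

$$L_f = \{(x,y) : y < f(x)\}.$$

**Theorem 4.** *Let $f$ be nondecreasing and let $M$ partially learn $L_f$. If $M$ is reliable or partially learns every recursive set, then $f$ is majorised by a $K$-recursive function.*

**Proof.** By Proposition 3, $L_f$ has a locking pair $(\sigma, e)$ and $W^A_e = L_f$. For each finite string $\rho$ of numbers let

$$H_\rho = \mathrm{range}(\sigma) \cup \{(x,y) : x \geq |\rho| \text{ or } y < \rho(x)\}.$$

These sets are uniformly recursive. They differ from $L_f$, since $(|\rho|, f(|\rho|)) \in H_\rho$. By Proposition 3 again, $(\sigma, e)$ is not a locking pair for $H_\rho$. Hence there is a $\tau_\rho \in H_\rho^*$ with

$$\forall \eta \in H_\rho^*\ [M(\sigma\tau_\rho\eta) \neq e].$$

This is a $\Pi^0_1$ condition, so $K$ can find such a $\tau_\rho$ from $\rho$. Let $h(\rho)$ be the largest second coordinate of a pair in $\tau_\rho$, or $0$ if no pair occurs. Then $h$ is total and $K$-recursive.

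Now take $\rho = f{\upharpoonright}n$, so that $L_f \subseteq H_\rho$. As $(\sigma, e)$ is a locking pair for $L_f$, the string $\tau_\rho$ cannot belong to $L_f^*$. It therefore contains a pair $(x,y) \in H_\rho - L_f$. The two sets agree on all pairs with first coordinate below $n$, so $x \geq n$ and $y \geq f(x) \geq f(n)$. Thus

$$f(n) \leq h(f{\upharpoonright}n) \quad \text{for all } n.$$

By induction on $n$, $f$ is majorised by the $K$-recursive function

$$g(n) = \max\{h(\rho) : |\rho| = n \text{ and } \rho(x) \leq g(x) \text{ for all } x < n\}. \qquad ∎$$

The positive direction uses the following criterion from [2, Theorem 16]. The learner given here is a variant of the padding construction of Osherson, Stob and Weinstein [8, Exercise 7.5A].

**Theorem 5.** *If the sets $V_0, V_1, \ldots$ are uniformly $A$-r.e. and uniformly $K$-recursive, then some reliable learner partially learns all of them.*

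**Proof.** Take $p$ as provided by padding and a recursive approximation $V_{e,s}(x)$ to $V_e(x)$. Given a text for an arbitrary set $L$, let $D_s$ be the range of its first $s$ items and let

$$\ell(e,s) = \min\{x : x = s \text{ or } V_{e,s}(x) \neq D_s(x)\}.$$

As $s$ grows, $\ell(e,s)$ tends to infinity if $V_e = L$ and otherwise settles on the least point where $V_e$ and $L$ differ. After $s$ items, the learner selects the least $e < s$ with $\ell(e,s) \neq \ell(e,s-1)$, or $e = s$ if there is none, and outputs

$$p\Big(e, \sum_{d<e} \ell(d,s)\Big).$$

If $V_e \neq L$ then $e$ is selected only finitely often. If $V_d = L$ for some $d < e$ then the sum tends to infinity, so each $p(e,n)$ is output only finitely often. This leaves the least $e$ with $V_e = L$, if it exists. For this $e$, the values $\ell(d,s)$ with $d < e$ settle while $\ell(e,s)$ keeps changing, so $e$ is selected infinitely often and almost always with the same sum.

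Hence the learner partially learns $L$ if $L$ is among the $V_e$, and otherwise it outputs no number infinitely often. ∎

## 3 Learnability of the Full Matroid

For the full matroid, $C^A_\Phi$ consists of all $A$-r.e. sets. The main theorem now follows.

**Theorem 6 (Gao, Stephan, Wu and Yamamoto [2, Theorem 18]).** *For every $A \leq_T K'$, these three conditions are equivalent:*

1. *$A$ is low;*
2. *some reliable learner partially learns all $A$-r.e. sets;*
3. *some learner partially learns all $A$-r.e. sets.*

**Proof.** If $A$ is low then the sets $W^A_e$ are uniformly $K$-recursive, so Theorem 5 gives the second condition. The second condition implies the third. Now assume the third.

First, every function $c \leq_T A'$ is majorised by a $K$-recursive function. To see this, write $c = \lim_s c_s$ with the $c_s$ uniformly $A$-recursive and let

$$f(n) = \max\{c_s(x) : x \leq n,\ s \in \mathbb{N}\}.$$

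The maximum exists because the approximation converges. The function $f$ is nondecreasing and majorises $c$, and $L_f = \{(n,y) : \exists x \leq n\ \exists s\ [y < c_s(x)]\}$ is $A$-r.e. So the learner partially learns $L_f$ as well as all recursive sets, and Theorem 4 applies.

Second, every set $B$ with $B \leq_T A'$ and $B \leq_T K'$ is $K$-recursive. This is the argument of Miller and Martin [6], relative to $K$. Write $B = \lim_s B_s$ with the $B_s$ uniformly $K$-recursive and let

$$c(n) = \min\{s \geq n : B_s{\upharpoonright}n = B{\upharpoonright}n\}.$$

Both $B$ and $K$ are $A'$-recursive, so $c \leq_T A'$ and some $g \leq_T K$ majorises $c$. Given $x$, search with $K$ for an $n > x$ such that $B_s(x)$ has the same value for all $s$ with $n \leq s \leq g(n)$. The search ends because $B_s(x)$ converges. The value found is $B(x)$, because $c(n)$ is one of these $s$.

Taking $B = A$ gives $A \leq_T K$ and therefore $A' \leq_T K'$. So one can also take $B = A'$, which gives $A' \leq_T K$. ∎

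**Remark 7.** The first step does not use $A \leq_T K'$. So for every oracle $A$, if the $A$-r.e. sets are partially learnable then $A'$ is hyperimmune-free relative to $K$.

## 4 Learnability of Noetherian Matroids

Theorem 4 also yields the companion result on Noetherian matroids. The dependence test, the matroids with two closed sets and the tree in the following proof are taken from [2, Remark 2 and Theorem 19].

**Theorem 8 (Gao, Stephan, Wu and Yamamoto [2, Theorem 19]).** *The classes $C^A_\Phi$ of the Noetherian $A$-r.e. matroids are all reliably partially learnable iff $A \leq_T K$.*

**Proof.** Let $A \leq_T K$ and let $I$ be a basis of a Noetherian $A$-r.e. matroid; $I$ is finite. For finite $D$,

$$x \notin \Phi(D) \iff \exists E\ [\,|E| < |I| \wedge D \subseteq \Phi(E) \wedge I \subseteq \Phi(E \cup \{x\})\,].$$

From left to right, add $x$ to a maximal independent subset of $D$, extend this to a basis and remove $x$ again. From right to left, $x \in \Phi(D)$ would make $E$ a generating set smaller than a basis. So both $x \in \Phi(D)$ and its negation are $A$-r.e. The closed sets $\Phi(D)$ are thus uniformly $A$-recursive, and Theorem 5 applies.

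For the converse, each $A$-recursive set $L$ is closed in the Noetherian $A$-r.e. matroid with $\Phi(S) = L$ for $S \subseteq L$ and $\Phi(S) = \mathbb{N}$ otherwise. So each $A$-recursive set is partially learnt by some reliable learner. Let $M$ be such a learner for $A$. For a set $X$, let $T_X$ be the text whose item at position $x$ is $x$ if $x \in X$ and $\#$ otherwise. Let $e$ be the index which $M$ outputs infinitely often on $T_A$ and let

$$f(n) = \min\{s \geq n : M(T_A{\upharpoonright}s) = e\}.$$

Then $f$ is nondecreasing and $L_f$ is $A$-recursive. By Theorem 4, applied to a reliable learner for $L_f$, some $g \leq_T K$ majorises $f$. Consider the sets $X$ with

$$\forall n\ \exists s\ [\,n \leq s \leq g(n) \wedge M(T_X{\upharpoonright}s) = e\,].$$

The condition for $n$ depends only on $X{\upharpoonright}g(n)$, so these sets are the infinite branches of a $K$-recursive binary tree. The set $A$ is one of them, and by reliability each of them equals $W^A_e = A$. By König's Lemma, for every $x$ there is a level above $x$ at which all nodes agree on position $x$. Searching for such a level computes $A(x)$ from $K$. ∎

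For reliable learners, this removes the assumption $A \leq_T K'$ from Theorem 6.

**Corollary 9 ([2, Corollary 20]).** *An arbitrary set $A$ is low iff some reliable learner partially learns all $A$-r.e. sets.*

**Proof.** Either condition implies $A \leq_T K$, the second by Theorem 8. Hence Theorem 6 applies. ∎
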